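# Variational Collapse of the Truncated Beta Process under the Multinomial Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The beta process is often approximated by its $K$ largest atoms, and the error of this approximation vanishes as $K$ grows. In this paper, we ask what happens to the output of the associated variational inference scheme, which uses the multinomial lower bound and requires concentration $\alpha\ge1$. We show that it collapses. At every fixed point and for every sample size $N$, the $k$-th weight has at most the variance of a beta distribution based on $(K-k+1)N$ observations. For fixed $k$, the coverage of its credible intervals therefore tends to zero, uniformly in $N$, even when the model is correct. For a fixed feature matrix with the occupied columns first, the variational posterior converges to a point mass, which we identify. For fixed data in the Gaussian binary latent feature model with fixed variances, the global optimum eventually contains no features. Finally, for a fixed feature matrix, every lower bound conjugate to the beta factors loses an amount of order at least $\log K$, whereas a simple non-conjugate bound loses a bounded amount.

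## 1 INTRODUCTION

The beta process (Hjort, 1990) is the standard prior for latent feature models with an unknown number of features. Thibaux and Jordan (2007) connected it to the Indian buffet process. Teh et al. (2007) wrote its ranked atom weights as products of independent beta variables when the concentration parameter is $\alpha=1$. Doshi-Velez et al. (2009) turned this construction into a variational inference (VI) scheme, obtaining closed-form updates through a multinomial lower bound. Zhang et al. (2025) introduced the truncated inverse-Lévy measure representation (TILe-Rep), which keeps the $K$ largest weights for general $\alpha$, and extended the scheme to $\alpha>1$.

The available guarantees favour a large $K$. Doshi-Velez et al. (2009), Campbell et al. (2019) and Zhang et al. (2025) all bound the distance between the truncated and the full model by a quantity that vanishes as $K\to\infty$. These bounds concern the model, and they leave open what the algorithm returns. Reed and Ghahramani (2013) proposed a different method and noted as an advantage that inactive features do not affect its updates. We know of no work that quantifies their effect on the VI scheme.

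Related phenomena are known in other models. Wang and Titterington (2005) showed that VI with latent labels gives intervals that are too short. Fasano et al. (2022) proved that mean-field VI for augmented probit regression overshrinks as the dimension grows. Watanabe and Watanabe (2006) and Wang and Yang (2024) studied the logarithmic penalty in the variational objective of finite mixtures, which can empty redundant components as the sample size grows. In our setting, a logarithmic penalty appears while the data stay fixed and the exact posterior converges.

In this paper, we determine how the VI scheme depends on $K$. The multinomial bound adds one count to the first stick for each entry of the $N\times K$ feature matrix, including the entries of empty columns. We derive non-asymptotic bounds, valid at all fixed points, on the variances of the weights and on the mass left for unused features. We then find the limit as $K\to\infty$, and show that no other conjugate bound keeps the objective from diverging.

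Section 2 recalls the TILe-Rep and the VI scheme. Section 3 studies the fixed points. Section 4 treats the large truncation limit and alternative bounds. Section 5 concludes, and Appendix A contains the proofs.

## 2 BETA PROCESS AND THE VI SCHEME

Throughout, $\alpha\ge1$, $\gamma>0$ and $N\ge1$, and we write
$$\theta:=\gamma\alpha,\qquad M:=N+\alpha-1.$$
The ranked weights $J_1>J_2>\cdots$ of the beta process are the points of a Poisson process on $(0,1)$ with intensity $\theta w^{-1}(1-w)^{\alpha-1}dw$. Put $J_0=1$ and $v_k=J_k/J_{k-1}$. Given the weights, the entries $z_{nk}\sim\mathrm{Ber}(J_k)$, $n\le N$, of the feature matrix $\mathbf Z$ are independent. The TILe-Rep keeps the first $K$ columns.

Let $m_k=\sum_n z_{nk}$ and $c_k=M-m_k$, and let $\pi$ be the law of $K$ independent $\mathrm{Beta}(\theta,1)$ variables. By equation (10) of Zhang et al. (2025), the joint density of $\boldsymbol v=(v_1,\dots,v_K)$ and $\mathbf Z$ is
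$$\pi(\boldsymbol v)W(\boldsymbol v)e^{\eta(J_K)},\qquad W(\boldsymbol v):=\prod_{k=1}^K J_k^{m_k}(1-J_k)^{c_k},$$
where $\eta(x)=\theta\int_x^1 w^{-1}\{1-(1-w)^{\alpha-1}\}dw$ is nonnegative and bounded.

The VI scheme uses the family $q(\boldsymbol v)=\prod_k\mathrm{Beta}(v_k;a_k,b_k)$. It drops $\eta$ and applies the multinomial bound
$$\log(1-J_i)\ge\sum_{y=1}^i q_i(y)\log\frac{J_{y-1}-J_y}{q_i(y)},\tag{1}$$
where $q_i$ is a probability vector on $\{1,\dots,i\}$. Define
$$\mu_k=\mathbb E_qJ_k,\quad G_k=e^{\mathbb E_q\log J_k},\quad w_k=e^{\mathbb E_q\log(J_{k-1}-J_k)},\quad S_k=\sum_{y=1}^k w_y .$$
Jensen's inequality gives $G_k\le\mu_k$ and $S_k\le1-\mu_k$. The best choice in (1) is $q_i(y)=w_y/S_i$, and the objective becomes
$$F(q)=-\mathrm{KL}(q\|\pi)+\sum_{k=1}^K(m_k\log G_k+c_k\log S_k).\tag{2}$$
The scheme alternates this choice of $q_i$ with the updates
$$a_k=\theta+\sum_{i\ge k}m_i+\sum_{i>k}c_i\sum_{y=k+1}^iq_i(y),\qquad b_k=1+\sum_{i\ge k}c_iq_i(k).\tag{3}$$
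These are equations (19)–(20) of Zhang et al. (2025), with $(a_k,b_k)=(\tau_{k1},\tau_{k2})$. For $\alpha=1$ they are the updates of Doshi-Velez et al. (2009).

When $\mathbf Z$ is latent, it receives factors $\mathrm{Ber}(\nu_{nk})$, and (3) is used with $m_k=\sum_n\nu_{nk}$. We therefore allow any $m\in[0,N]^K$, and call $q$ a *fixed point* if the two steps reproduce it. After optimising over $q$, the bound is continuous in $(q_i)$, which ranges over a compact set. Hence $F$ has a maximiser, and every maximiser is a fixed point.

We record two facts for comparison. First, in the unranked beta process posterior, a feature seen $m$ times has a $\mathrm{Beta}(m,M+1-m)$ weight, and the unseen features have expected total weight $\theta/(M+1)$ (Thibaux and Jordan, 2007).

Second, fix a matrix with finitely many ones and pad it with empty columns. The events that the first $K$ columns of $\mathbf Z$ agree with it decrease to an event of positive probability. So the exact log evidence has a finite limit, and the exact posterior of each $J_k$ converges in total variation to a law with a density.

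## 3 FIXED POINTS OF THE VI SCHEME

Adding the two updates in (3) for $k=1$ gives, after every iteration,
$$a_1+b_1=KM+\theta+1.\tag{4}$$
The largest weight is thus treated as if there were about $KN$ observations. Our first result extends this to all the weights.

**Theorem 1.** *For every $K$, every $m\in[0,N]^K$, every fixed point and every $k\le K$,*
$$\mathrm{Var}_q(J_k)\le\frac{\mu_k(1-\mu_k)}{(K-k+1)M+1}.$$

For the beta posterior of Section 2, the denominator is $M+2$. The extra factor has the following consequence.

**Corollary 2.** *Let the weights and $\mathbf Z$ be drawn from the beta-Bernoulli process. Let $q$ be a fixed point, for any $m$, selected measurably from $\mathbf Z$ and independent randomness. Then, for fixed $k$ and $z>0$,*
$$\mathbb P\left(|J_k-\mu_k|\le z\sqrt{\mathrm{Var}_q(J_k)}\right)\to0\quad\text{as }K\to\infty,$$
*uniformly in $N$ and in the selection rule.*

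The corollary includes models in which $\mathbf Z$ is seen only through noisy observations. By Chebyshev's inequality, it also applies to equal-tailed credible intervals. The number of occupied columns grows like $\theta\log N$, so a truncation that accommodates them must have $K\to\infty$. No such truncation has nonzero limiting coverage.

The effect is already substantial for moderate $K$.

**Theorem 3.** *Fix $K$, and let $N\to\infty$ with $m_k/N\to p_k$, where $1=p_0>p_1>\dots>p_K>0$. Along any sequence of fixed points, $\mu_k=m_k/N+O(1/N)$ and*
$$N\,\mathrm{Var}_q(J_k)\to p_k^2\sum_{j=1}^k\frac{p_j^{-1}-p_{j-1}^{-1}}{K-j+1}.$$

For $k=1$ the limit is $p_1(1-p_1)/K$. Suppose that $\mathbf Z$ is observed and has true weights $p_k$. By the binomial central limit theorem, the nominal 95% interval for $J_1$ has limiting coverage $\mathbb P(|\mathcal N(0,1)|\le1.96/\sqrt K)$. This is about 46% for $K=10$.

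Next, we consider prediction. The sum $\sum_{k>L}\mu_k$ is the number of features beyond the first $L$ that $q$ expects in a new row.

**Theorem 4.** *Let $0\le L<K$ and $\sum_{k>L}m_k\le\epsilon<1/2$. There is a constant $C$, depending only on $\theta$ and $\epsilon$, such that every fixed point satisfies*
$$\sum_{k>L}\mu_k\le\frac{C}{(K-L)M}.$$
*If $m_1,\dots,m_L\ge1$, the sum is at least $\theta/(KM+\theta+1)$. The upper bound fails for every $\epsilon>1/2$.*

Thus, as empty columns are added, the total mass that the scheme assigns to them tends to zero. Under the exact posterior, it tends to a positive limit.

## 4 LARGE TRUNCATION LIMIT

In this section, the data and the hyperparameters are fixed, and $K\to\infty$. Implied constants may depend on the data and the hyperparameters.

### 4.1 Beta-Bernoulli Process

We begin with an observed feature matrix. For $1=p_0>p_1>\dots>p_L>p_{L+1}=0$, define the strictly concave function
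$$\Lambda(p)=\sum_{k=1}^L\{(m_k-1)\log p_k+c_k\log(1-p_k)\}+\frac12\sum_{k=1}^{L+1}\log(p_{k-1}-p_k),$$
where $m_1,\dots,m_L\ge1$.

**Theorem 5.** *Let $L\ge0$, $m_1,\dots,m_L\ge1$ and $m_k=0$ for $k>L$. Then $\Lambda$ has a unique maximiser $\hat p$, and along any sequence of fixed points:*

1. *$\mu_k\to\hat p_k$ for $k\le L$, and $\sum_{k>L}\mu_k\to0$;*
2. *under $q$, the vector $\sqrt{KM}\,(J_k-\mu_k)_{k\le L}$ converges in distribution to a centred normal vector with covariances $\min(\hat p_j,\hat p_k)-\hat p_j\hat p_k$;*
3. *$F(q)=-(\theta+L/2)\log K+O(1)$.*

The limit is a point mass that does not depend on the mass parameter $\gamma$. For example, $\hat p_1=(m_1-\frac12)/M$ when $L=1$. The fluctuations are those of a Brownian bridge evaluated at $\hat p$. Part 3 shows that each occupied column costs $\frac12\log K$, although the exact log evidence converges.

### 4.2 Latent Feature Models

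When $\mathbf Z$ is latent, this cost competes with the likelihood. Let the observations $\mathbf X$ have likelihood $p(\mathbf X\mid\mathbf Z,\mathbf\Phi)$, where $\mathbf\Phi$ is a priori independent of $(\boldsymbol v,\mathbf Z)$. The scheme maximises
$$\mathcal L=F(q)+\sum_{n,k}\mathcal H(\nu_{nk})-\mathrm{KL}(q_{\mathbf\Phi}\|p_{\mathbf\Phi})+\mathbb E\log p(\mathbf X\mid\mathbf Z,\mathbf\Phi),$$
where $\mathcal H$ is the Bernoulli entropy and the expectation is under the variational distribution. We make three assumptions.

- **(A1)** The likelihood is at most a constant $\bar p$ that does not depend on $K$.
- **(A2)** At $\mathbf Z=0$, the likelihood is a positive constant that depends on neither $\mathbf\Phi$ nor $K$.
- **(A3)** The variational family for $\mathbf\Phi$ contains the prior $p_{\mathbf\Phi}$.

They hold for the binary latent feature model $X_n\sim\mathcal N(Z_n\mathbf\Phi,\sigma_X^2\boldsymbol I)$ with Gaussian features, Gaussian variational factors and fixed variance hyperparameters. They hold in the same way for beta process factor analysis, with the factor values included in $\mathbf\Phi$.

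**Theorem 6.** *Under (A1)–(A3), $\sup\mathcal L=-\theta\log K+O(1)$. Along any sequence of variational distributions whose objective is within $O(1)$ of the supremum,*
$$\mu_1=O(1/K),\qquad \sum_{n,k}\nu_{nk}=O(1/\log K).$$
*If in addition each $\nu_{nk}$ is optimal given the other parameters, as it is at a global maximiser, then $\sum_{n,k}\nu_{nk}=O(1/K)$.*

So the optimal variational probability of $\mathbf Z=0$ tends to one for every dataset. In the two Gaussian models, the exact posterior probability of any fixed nonzero matrix stays bounded away from zero, since it is at least $\mathbb P(\mathbf Z)p(\mathbf X\mid\mathbf Z)/\bar p$.

### 4.3 Conjugate Lower Bounds

One might try to replace (1) by a better inequality that retains the closed-form beta updates. We call
$$f(\boldsymbol v)=C_0\prod_{j=1}^Kv_j^{A_j}(1-v_j)^{B_j},\qquad C_0>0,$$
a *conjugate bound* if $f\le W$ on $(0,1)^K$. Every choice of $(q_i)$ in (1) gives one. The objective $-\mathrm{KL}(q\|\pi)+\mathbb E_q\log f$ is maximised by a product of beta distributions, and its maximum is $\log\mathbb E_\pi f$.

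**Theorem 7.** *Suppose that $m_k=0$ for $k>L$ and that $K\ge\max(3,2L)$. There is a constant $C$, depending only on $\theta$, such that every conjugate bound satisfies*
$$\log\mathbb E_\pi f\le-\theta\log K+2\theta\log\log K+C.$$
*Some conjugate bound attains $-\theta\log K+O(1)$.*

The best conjugate bound therefore falls short of the log evidence by $(\theta+o(1))\log K$.

### 4.4 A Non-conjugate Lower Bound

The divergence can be removed without changing the variational family. Series expansions of $\log(1-J_k)$ were used for this purpose by Doshi-Velez (2009) and Paisley et al. (2011). We keep a remainder term so that the result is a lower bound.

Fix an integer $r\ge1$, and let $\phi_r(x)=\sum_{i\ge r}x^i/i$. Since $\phi_r(xy)\le y^r\phi_r(x)$ for $x,y\in(0,1)$,
$$-\mathbb E_q\log(1-J_k)\le U_k:=\sum_{i=1}^{r-1}\frac1i\prod_{j=1}^k\mathbb E_qv_j^i+\mathbb E_q\phi_r(v_1)\prod_{j=2}^k\mathbb E_qv_j^r .$$
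All terms are explicit for beta factors, because $\phi_r(x)=-\log(1-x)-\sum_{i<r}x^i/i$. For given $q$, the inequality becomes an equality as $r\to\infty$. Let $F^{(r)}$ be (2) with $\log S_k$ replaced by $-U_k$.

**Proposition 8.** *Suppose that $m_k=0$ for $k>L$. Then $\sup_qF^{(r)}(q)$ has a finite limit as $K\to\infty$. Along any sequence within $O(1)$ of the supremum, $\mathrm{Var}_q(J_k)$ and $\mu_k$ are bounded away from zero for each fixed $k$.*

## 5 DISCUSSION

We have shown that the truncation level has two opposite effects on the VI scheme. Raising it improves the truncated model, but shrinks the variational variances and the mass of the unused features by a factor of order $K$. Truncation error bounds alone therefore cannot justify a choice of $K$ for this scheme. The TILe-Rep itself is not affected, and neither are samplers that target its exact posterior.

Our results have some limitations. The first five apply to all fixed points, but Theorem 6 concerns only distributions near the global optimum. Its penalty is logarithmic, so a strong signal may survive until $K$ is extremely large, and a local optimum may keep its features. Proposition 8 rules out collapse, but does not show that the resulting intervals are calibrated. We have also not compared the two bounds numerically.

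## A MISSING PROOFS

### A.1 Identities at a Fixed Point

The digamma function $\psi$ is increasing and concave, and $\log x-1/x<\psi(x)<\log x-1/(2x)$ for $x>0$ (Alzer, 1997). Hence $h(x):=\psi(x+1)-\log x$ satisfies
$$0<h(x)<\min\{1/(2x),\ \log(1+1/x)\}.\tag{S.1}$$
Also, $h(0+)=\infty$, and $2xh(x)\to1$ as $x\to\infty$.

At a fixed point, put
$$u_k=b_k-1,\quad s_k=a_k+b_k,\quad T_k=\sum_{i\ge k}\frac{c_i}{S_i},\quad M_k=(K-k+1)M.$$
The updates (3) read
$$u_k=w_kT_k,\qquad a_k=\theta+\sum_{i\ge k}m_i+\sum_{y>k}u_y.\tag{S.2}$$
In particular, $s_{k+1}=a_k+1-m_k$, and both $a_k$ and $s_k$ are nonincreasing in $k$. Since $\sum_{y\ge k}u_y=\sum_{i\ge k}c_i(S_i-S_{k-1})/S_i$, we also have
$$s_k+S_{k-1}T_k=M_k+\theta+1.\tag{S.3}$$

We define two effective sample sizes,
$$e_k=\frac{s_k}{\mu_{k-1}}=\frac{a_k}{\mu_k},\qquad \tilde e_k=\frac{e^{\psi(s_k)}}{G_{k-1}}.$$
The formulae for the means and logarithmic means of beta variables give
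$$\frac{e_{k+1}}{e_k}=\frac{s_{k+1}}{a_k},\qquad\frac{\tilde e_{k+1}}{\tilde e_k}=e^{\psi(s_{k+1})-\psi(a_k)},\qquad w_k=\frac{e^{\psi(u_k+1)}}{\tilde e_k}.\tag{S.4}$$
It follows that $T_k=\tilde e_ku_ke^{-\psi(u_k+1)}\le\tilde e_k$.

If $c_K>0$, then every $u_k$ is positive and $h(u_k)=\log(\tilde e_k/T_k)$. In that case, for $k<K$,
$$h(u_{k+1})-h(u_k)=\psi(a_k+1-m_k)-\psi(a_k)+\log\Big(1+\frac{c_k}{S_kT_{k+1}}\Big).\tag{S.5}$$

### A.2 Proofs of Theorem 1 and Corollary 2

By (S.3), $s_k-1\le e^{\psi(s_k)}$ and $T_k\le\tilde e_k$,
$$M_k\le s_k-1+S_{k-1}T_k\le(G_{k-1}+S_{k-1})\tilde e_k\le\tilde e_k.$$
We transfer this bound to $e_k$. The function
$$x\psi'(x)=\int_0^\infty e^{-y}\frac{y/x}{1-e^{-y/x}}\,dy$$
is decreasing and exceeds one. So $g=\log\circ\,\psi^{-1}$ has an increasing derivative with values in $(0,1)$. By (S.4),
$$\log\frac{e_{j+1}}{e_j}=\lambda_j\log\frac{\tilde e_{j+1}}{\tilde e_j},\qquad\lambda_j:=\int_0^1g'\big((1-t)\psi(a_j)+t\psi(s_{j+1})\big)dt.$$
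Since $a_j$ and $s_{j+1}$ are nonincreasing, $\lambda_0:=1\ge\lambda_1\ge\lambda_2\ge\dots>0$. Using $e_1\ge\tilde e_1$ and summing by parts,
$$\log e_k\ge\sum_{j=1}^{k-1}(\lambda_{j-1}-\lambda_j)\log\tilde e_j+\lambda_{k-1}\log\tilde e_k.$$
The right side is a convex combination of numbers that are at least $\log M_k$. Thus
$$e_k\ge M_k.\tag{S.6}$$

For $j\le k$, we now have $s_j\ge M_k\mu_{j-1}$, and hence
$$\mathbb E_qv_j^2=\frac{\mu_j}{\mu_{j-1}}\cdot\frac{s_j\mu_j/\mu_{j-1}+1}{s_j+1}\le\frac{\mu_j}{\mu_{j-1}}\cdot\frac{M_k\mu_j+1}{M_k\mu_{j-1}+1}.$$
The product telescopes to $\mathbb E_qJ_k^2\le\mu_k(M_k\mu_k+1)/(M_k+1)$, which proves Theorem 1.

For the corollary, the interval has length at most $z/\sqrt{M_k}$. Condition on the other weights, the other columns and the independent randomness. Then $J_k$ has a density proportional to $w^{-1}(1-w)^{\alpha-1}$ on $(J_{k+1},J_{k-1})$. The supremum $D$ of this density is finite, and its law depends on neither $N$ nor $K$.

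The interval is now a function of the $k$-th column alone. Summing over the possible columns, the conditional coverage is at most
$$\frac{Dz}{\sqrt{M_k}}\sum_{i=0}^N\binom Ni\max_w w^i(1-w)^{N-i}.$$
By Stirling's formula, the summand is $O(\sqrt{N/(i(N-i))})$ for $0<i<N$, so the sum is at most $C\sqrt N$. Since $M\ge N$, the coverage is at most $\mathbb E\min\{1,CDz/\sqrt{K-k+1}\}$, which tends to zero. ∎

### A.3 Proof of Theorem 3

By (S.2) and (4), all $a_k$ and $s_k$ are of order $N$. Hence $\mu_k$ is bounded away from zero, $e_k$ is of order $N$, and $\tilde e_k=e_k+O(1)$. Since $\mu_{k-1}-\mu_k=b_k/e_k$, (S.4) gives $S_k=1-\mu_k+O(1/N)$. Moreover, $c_k/S_k\le T_k\le\tilde e_k$, so $S_k$ is bounded away from zero.

We have $e_k-e_{k+1}=(m_k-1)/\mu_k$ and $e_K=(\theta+m_K)/\mu_K$. Therefore
$$e_k=\sum_{i\ge k}\frac{m_i}{\mu_i}+O(1),\qquad\tilde e_k-T_k=\sum_{i\ge k}\frac{m_i-N\mu_i}{\mu_i(1-\mu_i)}+O(1).\tag{S.7}$$
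By (S.1), $0\le\tilde e_k-T_k=\tilde e_k(1-e^{-h(u_k)})\le\tilde e_k/b_k$. Thus
$$(\tilde e_k-T_k)(\mu_{k-1}-\mu_k)=O(1).\tag{S.8}$$

Let $x$ be a limit point of $\mu$, with $x_0=1$, and put $D_k=\sum_{i\ge k}(p_i-x_i)/\{x_i(1-x_i)\}$. Dividing (S.7) and (S.8) by $N$ gives $D_k\ge0$ and $D_k(x_{k-1}-x_k)=0$. Summation by parts yields
$$\sum_i\frac{(p_i-x_i)^2}{x_i(1-x_i)}=\sum_kD_k\{(x_{k-1}-x_k)-(p_{k-1}-p_k)\}\le0.$$
So $\mu\to p$. Now (S.8) gives $\tilde e_k-T_k=O(1)$, and (S.7) gives $\mu_k=m_k/N+O(1/N)$ and $e_k/N\to K-k+1$. Finally,
$$\frac{\mathbb E_qJ_k^2}{\mu_k^2}=\prod_{j\le k}\Big(1+\frac{b_j}{a_j(s_j+1)}\Big),\qquad\frac{Nb_j}{a_j(s_j+1)}\to\frac{p_j^{-1}-p_{j-1}^{-1}}{K-j+1}.\qquad∎$$

### A.4 Proof of Theorem 4

We first show that $A:=a_{L+1}$ is at most a constant $A_0(\theta,\epsilon)$. Put
$$\kappa=\frac1{2(1-\epsilon)}<1,\qquad t_k=\sum_{j=L+1}^k\frac1{a_j},\qquad x_k=\frac{u_{k+1}}{a_k}.$$
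Since $c_K>0$, (S.5) applies. For $L<k<K$, concavity gives $\psi(a_k+1-m_k)-\psi(a_k)\ge(1-\epsilon)/a_k$. Hence $h(u_{k+1})\ge(1-\epsilon)t_k$, and (S.1) gives
$$x_k\le\kappa\,\frac{t_k-t_{k-1}}{t_k}\le\kappa,\qquad u_{k+1}\le\frac1{e^{t_k/2}-1}.\tag{S.9}$$
By (S.2), $a_k(1-x_k)=a_{k+1}+m_k\le a_{k+1}e^{m_k/\theta}$, and $a_K\le\theta e^{m_K/\theta}$. Therefore
$$\log A\le\log\theta+\frac\epsilon\theta+\sum_{k=L+1}^{K-1}\log\frac1{1-x_k}.$$

We split the sum into three parts.

- The term $k=L+1$ is at most $1/(1-\kappa)$.
- If $k>L+1$ and $t_k\le1$, the inequality $1-\kappa y\ge(1-y)^\kappa$ bounds the term by $\kappa\log(t_k/t_{k-1})$. Since $t_{L+1}=1/A$, these terms sum to at most $\kappa\log^+A$.
- If $t_k>1$, the term is at most $x_k/(1-\kappa)\le3(t_k-t_{k-1})e^{-t_k/2}/(1-\kappa)$. By comparison with an integral, these terms sum to at most $6/(1-\kappa)$.

So $\log A\le\kappa\log^+A+\log\theta+\epsilon/\theta+7/(1-\kappa)$, which gives $A\le A_0$.

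By (S.6), $\mu_{L+1}=A/e_{L+1}\le A_0/M_{L+1}$. For $k>L+1$, we have $\mathbb E_qv_k\le A_0/(A_0+1)$. Summing the geometric series proves the upper bound with $C=A_0(A_0+1)$.

If $m_1,\dots,m_L\ge1$, then $e_{L+1}\le e_1=KM+\theta+1$ by (S.4). Together with $A\ge\theta$, this gives the lower bound. The claim about $\epsilon>1/2$ is proved at the end of Section A.6 and is not used before then. ∎

### A.5 Proof of Theorem 5

By Section A.4, $a_{L+1}=O(1)$. So (4), (S.2) and (S.3) give, for $k\le L$,
$$\sum_{y=1}^{L+1}u_y=KM+O(1),\quad a_k=\sum_{y=k+1}^{L+1}u_y+O(1),\quad S_kT_{k+1}=\sum_{y=1}^ku_y+O(1).$$
Choose $j\le L+1$ with the largest $u_j$. Then $u_j$ is of order $K$, and $h(u_j)=O(1/K)$. We propagate this estimate in both directions using (S.5).

For $j\le k\le L$, the digamma difference is nonpositive and the logarithm is $O(1/K)$, so $h(u_{k+1})\le h(u_k)+O(1/K)$. For $k<j$, we have $a_k\ge u_j$. The digamma difference is then $O(1/K)$ and the logarithm is nonnegative, so $h(u_k)\le h(u_{k+1})+O(1/K)$. Hence all of $u_1,\dots,u_{L+1}$ are of order $K$.

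*Part 1.* Along a subsequence, $u_k/(KM)\to p_{k-1}-p_k$ for some $1=p_0>\dots>p_{L+1}=0$. Then $a_k/(KM)\to p_k$, $s_k/(KM)\to p_{k-1}$ and $\mu_k\to p_k$. Multiplying (S.5) by $KM$ and passing to the limit gives
$$\frac1{2(p_k-p_{k+1})}-\frac1{2(p_{k-1}-p_k)}=-\frac{m_k-1}{p_k}+\frac{c_k}{1-p_k},\qquad k\le L.$$
This says that $\nabla\Lambda(p)=0$. By strict concavity, $p$ is the unique maximiser, so the whole sequence converges. The tail sum vanishes by Theorem 4.

*Part 2.* For $k\le L$, the variables $\sqrt{KM}(v_k/\mathbb E_qv_k-1)$ are independent. They are asymptotically normal with variances $\hat p_k^{-1}-\hat p_{k-1}^{-1}$, because both beta parameters are of order $K$. For $j\le k$, the delta method gives the covariance $\hat p_j\hat p_k(\hat p_j^{-1}-1)$, as claimed.

*Part 3.* The divergence of the $k$-th factor from $\mathrm{Beta}(\theta,1)$ is
$$\mathrm{KL}_k=-\log\{\theta\mathrm B(a_k,b_k)\}+(a_k-\theta)\{\psi(a_k)-\psi(s_k)\}+u_k\{\psi(b_k)-\psi(s_k)\}.$$
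For $k\le L$, Stirling's formula gives $\mathrm{KL}_k=\frac12\log K+O(1)$. For $k=L+1$, we have $a_k\in[\theta,A_0]$ and $b_k$ of order $K$, so $\mathrm{KL}_k=\theta\log K+O(1)$.

For $k>L+1$, (S.9) and $t_k\ge(k-L)/A_0$ show that $u_k$ decays geometrically in $k$, uniformly in $K$. So does $a_k-\theta=\sum_{y>k}u_y$. The divergence is smooth in $(a_k,b_k)$ and vanishes at $(\theta,1)$, so these terms sum to $O(1)$.

It remains to bound the sum in (2). For $y\le L+1$, (S.4) gives $\tilde e_y=KM+O(1)$ and $w_y=u_y/(KM)+O(1/K)$. So $1\ge S_k\ge S_{L+1}=1-O(1/K)$ for $k>L$, and these terms contribute $O(1)$ in total. For $k\le L$, $G_k\to\hat p_k$ and $S_k\to1-\hat p_k$, so those terms are also bounded. ∎

### A.6 Proof of Theorem 6

We use the Gibbs inequality $\mathrm{KL}(q\|\pi)\ge\mathbb E_q\log f-\log\mathbb E_\pi f$. For $A,B\ge0$, let $f_{A,B}(v)$ be $v^A(1-v)^B$ divided by its maximum $A^AB^B/(A+B)^{A+B}$, where $0^0=1$. Put $\chi(A,B)=-\log\mathbb E_\pi f_{A,B}(v_1)\ge0$.

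For fixed $s>0$, the ratio of $\Gamma(t+s)$ to $t^te^{-t}(1+t)^{s-1/2}$ is bounded above and below on $t\ge0$. Hence $e^{-\chi}$ is of order $(1+A)^{\theta-1/2}(1+B)^{1/2}(1+A+B)^{-\theta-1/2}$. For some $C_\theta\ge0$, this gives
$$\chi(A,B)\ge\theta\log(1+A+B)-(\theta-\tfrac12)\log(1+A)-C_\theta.\tag{S.10}$$

Let $\Delta_k=1-G_k-S_k$, so that $\Delta_0=0$. By Jensen's inequality, $\Delta_j-\Delta_{j-1}=G_{j-1}-G_j-w_j\ge0$.

**Lemma.** *Let $R=\lceil2\theta\rceil+1\le K$. There is a constant $C$, depending only on $\theta$, such that for every $q$ in the variational family and every $x>0$,*
$$\sum_{j\le R}\mathrm{KL}_j+2x\Delta_R\ge\theta\log(1+x)+\tfrac12\log(1+xG_1)-C.$$

*Proof.* Fix $j$, and take $A=xG_j$, $B=xw_j$ and $d=x(\Delta_j-\Delta_{j-1})$. Then $A+B+d=xG_{j-1}$, and
$$\mathbb E_q\log f_{A,B}(v_j)=(A+B)\log\frac{A+B}{A+B+d}\ge-d.$$
The Gibbs inequality gives $\mathrm{KL}_j+d\ge\chi(A,B)$. Put $y_j=\log(1+xG_j)$. We have $y_{j-1}\le\log(1+A+B)+\log(1+d)$ and $\theta\log(1+d)\le d+C$. So (S.10) gives
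$$\mathrm{KL}_j+2d\ge\theta y_{j-1}-(\theta-\tfrac12)y_j-C.$$
Apart from the constants, the right sides sum over $j\le R$ to $\theta y_0-\theta y_R+\frac12\sum_{j=1}^Ry_j$. Since $y_j\ge y_R\ge0$ and $(R-1)/2\ge\theta$, this is at least $\theta y_0+\frac12y_1$. ∎

We now prove the theorem. Taking $\nu=0$, $q_{\mathbf\Phi}=p_{\mathbf\Phi}$ and a fixed point from Theorem 5 with $L=0$ gives $\sup\mathcal L\ge-\theta\log K-C$.

For the converse, let $\mathrm{kl}$ be the Bernoulli divergence and put $\omega_k=G_k/(G_k+S_k)$. Then
$$\nu\log G_k+(1-\nu)\log S_k+\mathcal H(\nu)=\log(1-\Delta_k)-\mathrm{kl}(\nu,\omega_k).$$
Also, $\log S_k\le\log(1-\Delta_k)\le-\Delta_k$. Writing $\ell=\log\{\bar p/p(\mathbf X\mid\mathbf Z,\mathbf\Phi)\}\ge0$, we obtain
$$\mathcal L\le\log\bar p-\sum_j\mathrm{KL}_j-M\sum_k\Delta_k-\sum_{n,k}\mathrm{kl}(\nu_{nk},\omega_k)-\mathbb E\ell.$$
For $K\ge4R$, we have $\sum_{k\ge R}\Delta_k\ge\frac34K\Delta_R$. The lemma with $x=K/4$ gives
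$$\mathcal L\le C-\theta\log K-\Big[\tfrac12\log\big(1+\tfrac K4G_1\big)+\tfrac K4\Delta_1+\sum_{j>R}\mathrm{KL}_j+\sum_{n,k}\mathrm{kl}(\nu_{nk},\omega_k)+\mathbb E\ell\Big].$$
The five terms in brackets are nonnegative. This proves the expansion of $\sup\mathcal L$, and shows that each term is $O(1)$ along a sequence within $O(1)$ of the supremum.

The first two terms give $\mu_1\le1-S_1=G_1+\Delta_1=O(1/K)$. In particular, $S_k\ge S_1\ge1/2$ for large $K$. For $k>R$, the Gibbs inequality gives
$$\log\frac{G_k}{G_R}\le\sum_{j>R}\mathrm{KL}_j+(k-R)\log\frac\theta{\theta+1}.$$
So $\sum_kG_k$ and $\sum_k\omega_k$ are $O(1/K)$.

Let $V=\sum_{n,k}\nu_{nk}$. The bound $\mathrm{kl}(\nu,\omega)\ge\nu\log(\nu/\omega)-\nu$ and the log-sum inequality give $V\log(VK/C)\le C$. Treating $V\le K^{-1/2}$ and $V>K^{-1/2}$ separately, we get $V=O(1/\log K)$.

If $\nu_{nk}$ is optimal given the other parameters, then
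$$\frac{\nu_{nk}}{1-\nu_{nk}}=\frac{G_k}{S_k}e^{\ell_0-\ell_1},$$
where $\ell_z\ge0$ is the variational mean of $\ell$ with $z_{nk}$ set to $z$. Since $(1-V)\ell_0\le\mathbb E\ell=O(1)$, we have $\nu_{nk}\le CG_k$ uniformly in $n$ and $k$. Thus $V=O(1/K)$. ∎

*The threshold in Theorem 4.* Take $L=0$, $m_1\in(\frac12,1]$ and $m_k=0$ for $k\ge2$. Evaluating $F$ at a fixed point for $m_1=1$ and using Theorem 5 gives $\max F\ge-(\theta+\frac12)\log K-C$. On the other hand, $F\le m_1\log G_1-\sum_j\mathrm{KL}_j-\sum_{k\ge2}\Delta_k$, so the lemma gives
$$F\le C-(\theta+\tfrac12)\log K+(m_1-\tfrac12)\log G_1.$$
At a maximiser, which is a fixed point, $\mu_1\ge G_1$ is therefore bounded away from zero. ∎

### A.7 Proof of Theorem 7

We first show that there are $c>0$ and $\delta\ge1$, depending only on $\theta$, such that for all $A,B\ge0$,
$$\chi(A,B)\ge c\min(B,1),\qquad\chi(A,B)\ge\theta\log\Big(1+\frac B{A+\delta}\Big).\tag{S.11}$$
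Both are trivial for $B=0$. Otherwise, put $v^*=A/(A+B)$. Pinsker's inequality gives
$$-\log f_{A,B}(v)=(A+B)\,\mathrm{kl}(v^*,v)\ge2\min(B,1)(v-v^*)^2.$$
Since $e^{-t}\le1-t/3$ on $[0,2]$, the first inequality holds with $c=\frac23\mathrm{Var}_\pi(v_1)$.

For the second, rewrite (S.10) as
$$\chi\ge\theta\log\Big(1+\frac B{1+A}\Big)+\tfrac12\log(1+A)-C_\theta.$$
This suffices when $1+A\ge e^{2C_\theta}$. For smaller $A$, put $B_0=2e^{2C_\theta+C_\theta/\theta}$. If $B,\delta\ge B_0$, it again suffices, because
$$\frac{1+B/(A+\delta)}{1+B/(1+A)}\le\frac{1+A}B+\frac{1+A}\delta\le e^{-C_\theta/\theta}.$$
If $B<B_0$, the first inequality gives $\chi\ge cB/B_0\ge\theta B/\delta$, provided that $\delta\ge\theta B_0/c$. This proves (S.11).

Now let $f$ be a conjugate bound. Since $f\le W\le1$, all its exponents are nonnegative, and $f=C_1\prod_jf_{A_j,B_j}(v_j)$ with $C_1\le1$. Put $\bar\chi=\sum_j\chi(A_j,B_j)$, so that $\log\mathbb E_\pi f=\log C_1-\bar\chi$.

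The inequality $f\le W$ extends by continuity to the closed cube. We evaluate it at
$$\bar v_j=\frac{A_j+\delta}{A_j+B_j+\delta}.$$
By (S.11), $\prod_j\bar v_j\ge e^{-\bar\chi/\theta}$. At least $K/2$ columns are empty, and each contributes a factor of at most $e^{-J_K}$ to $W$. Hence $\log W(\bar{\boldsymbol v})\le-\frac K2e^{-\bar\chi/\theta}$.

If $B_j=0$, then $f_{A_j,B_j}(\bar v_j)=1$. Otherwise $\bar v_j\ge A_j/(A_j+B_j)$, so
$$-\log f_{A_j,B_j}(\bar v_j)\le B_j\log(1+\delta/B_j)\le\min(B_j,1)(\delta+\log K)+1/K.$$
For $B_j<1$, the last step uses $B_j\log\{1/(KB_j)\}\le1/K$. Summing over $j$ and applying (S.11),
$$\log C_1\le-\tfrac K2e^{-\bar\chi/\theta}+(\delta+\log K)\bar\chi/c+1.$$

Let $D\ge1$ be a constant. If $\bar\chi\ge\theta\log\{K/(D\log^2K)\}$, the theorem's bound follows from $C_1\le1$. Otherwise $\bar\chi\le\theta\log K$, and the last display gives $\log C_1\le(C-D/2)\log^2K$. This is at most $-\theta\log K$ when $D$ is large enough in terms of $\theta$. The upper bound follows in both cases.

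For attainment, $1-J_k\ge1-v_j$ whenever $j\le k$. So
$$f(\boldsymbol v)=(1-v_{L+1})^{(K-L)M}\prod_{k\le L}J_k^{m_k}(1-v_k)^{c_k}$$
is a conjugate bound. Its mean under $\pi$ is a positive constant times $\mathrm B(\theta,(K-L)M+1)$, which is of order $K^{-\theta}$. ∎

### A.8 Proof of Proposition 8

Adding a column adds only nonpositive terms to $F^{(r)}$, so the supremum is nonincreasing in $K$. At $q=\pi$,
$$U_k\le\mathbb E_\pi\{-\log(1-v_1)\}\Big(\frac\theta{\theta+1}\Big)^{k-1}.$$
So the supremum is bounded below, and it converges.

Since $F^{(r)}(q)\le-\mathrm{KL}(q\|\pi)$, a sequence within $O(1)$ of the supremum has bounded divergence from $\pi$. For every event $E$ with $0<\pi(E)<1$,
$$q(E)\le\frac{\mathrm{KL}(q\|\pi)+\log2}{\log\{1/\pi(E)\}}.$$
If $\mathrm{Var}_q(J_k)\to0$ along a subsequence, then with $q$-probability at least $1/2$, $J_k$ lies in an interval of vanishing length. This contradicts the display, because $J_k$ has a continuous distribution under $\pi$. Finally, $\mu_k\ge\mathbb E_qJ_k^2\ge\mathrm{Var}_q(J_k)$. ∎
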